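# Egalitarian Bandit Assignment Without Common Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study egalitarian assignment of $U$ users to $K$ arms when every user has her own unknown reward distribution on every arm. Each user's target is the average mean of her own $U$ best arms. For identical users this is the `EgalMAB` problem of Lim, Tan and Soh, where pooling observations gives regret $\tilde O(\sqrt{KT/U})$. We prove that the same rate is achievable when the users' rewards are entirely unrelated. The regret of our policy, `EgalDraft`, depends on the size of the market only through $K/U$, and it is optimal up to a factor $\sqrt{\ln T}$ when $K\ge 2U$. A second policy has the same rate up to logarithms and also guarantees, with high probability, that every user's realized reward keeps up with her $U$-th best arm. A third has regret $\tilde O(\sqrt{(K-U)T/U})$ when spare arms are few.

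## 1 Introduction

In a stochastic multi-armed bandit (MAB) with $K$ arms, a learner acting alone has minimax regret of order $\sqrt{KT}$. Lim, Tan and Soh (2024) introduced `EgalMAB`, in which an agent repeatedly assigns $U$ users to distinct arms and is judged by the user who fares worst in expectation. They obtained regret $O(\sqrt{(K-U)T\ln T/U})$, apart from a term independent of $T$. The saving of $\sqrt U$ has a natural explanation: their users share one reward distribution per arm, so each benefits from everyone's observations.

That assumption is restrictive in the applications that motivate the problem. The speed of a machine depends on the job it runs, and passengers disagree about drivers. Without the assumption there are $UK$ unknown means, and one user's rewards say nothing about another's. If $T\ll K$, each user sees only a small fraction of the arms. The users may still all want the same arms, so the agent cannot afford to waste any. This leads to our question:

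> *Can every user be given her fair share, at the regret rate of identical users, when nothing at all is assumed about how their preferences are related?*

The answer is yes. We define the problem in Section 3 and our policies in Section 4. Sections 5 and 6 establish that `EgalDraft` has regret at most
$$34\sqrt{\frac{KT\ln T}{U}}+1$$
for arbitrary preferences. With two arms per user this is $O(\sqrt{T\ln T})$ however large the market is, whereas learning every arm for every user gives $O(\sqrt{UT})$. The policy never combines the rewards of two users, so the $\sqrt U$ saving does not require shared information. The same sections give a guarantee on realized rewards, a sharper bound for $K$ close to $U$, and a lower bound. The remaining proofs are in Appendices A and B.

## 2 Related Works

**MAB with Multiple Plays.** With identical users, the sum of the users' regrets is the regret of a bandit that plays $U$ arms per step. Lattimore et al. (2018) proved an $\Omega(\sqrt{UKT})$ bound for that problem when $K/U\ge8$ is an integer. Our lower bound adapts their construction. The main contributions here are the upper bounds.

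**Fairness with Heterogeneous Users.** Bistritz et al. (2020) learn a max-min matching, and Harada et al. (2025) learn max-min allocations of additive goods. Bishop et al. (2022) explore first and then run a repeated serial dictatorship. All three estimate every user–item mean. Lim, Neoh and Teh (2025) study egalitarian repeated matching with known values. We know of no earlier policy that attains each user's share with regret $\tilde O(\sqrt{KT/U})$. Our benchmark is the identical-preferences bound of Moulin (1990). Combining guarantees in expectation with guarantees on the realized outcome follows Aziz et al. (2024).

**Subsampling and Serial Dictatorship.** A single learner with $A$ optimal arms can obtain regret $\tilde O(\sqrt{KT/A})$ by subsampling (Zhu and Nowak, 2020), and Ji et al. (2026) removed the logarithms. That learner needs just one good arm and faces no competition for it. We combine subsampling with random serial dictatorship (Abdulkadiroğlu and Sönmez, 1998), the MOSS index (Audibert and Bubeck, 2009) and sleeping bandits (Kleinberg et al., 2010). Hassidim et al. (2013) used serial dictatorship with short random lists for local computation. Our new ingredient is Lemma 2, which shows that suitably sized random lists preserve every user's share up to an exponentially small error.

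## 3 Heterogeneous `EgalMAB` Problem

**Environment.** There are $U$ users, $K\ge U$ arms and a known horizon $T\ge3$. When user $u$ plays arm $a$, she receives an independent reward with mean $\mu_{u,a}\in[0,1]$ and $1$-subgaussian noise. We write $\mu_u=(\mu_{u,a})_a$, with sorted entries $\mu_{u,(1)}\ge\dots\ge\mu_{u,(K)}$. Let
$$\kappa=K/U,\qquad \eta=(K-U)/U .$$

**Agent Policy.** At each step $t$, the agent uses the history and its own randomness to assign distinct arms $A_{1,t},\dots,A_{U,t}$. It then observes the $U$ rewards. The cumulative reward of user $u$ is $S_{u,T}$.

**Egalitarian Objective.** Let $\mu_{u,*}=\mu_{u,(1)}+\dots+\mu_{u,(U)}$, and call $\mu_{u,*}/U$ the *share* of user $u$. The regret is
$$R_{u,T}=\frac{T\mu_{u,*}}{U}-\mathbb E[S_{u,T}],\qquad R_T=\max_{u}R_{u,T}.$$
For identical users this is exactly the regret of Lim, Tan and Soh.

The share is the largest guarantee that can depend on a user's own means alone. It is feasible because putting weight $1/U$ on each user's top $U$ arms loads no arm by more than $1$, and so gives a mixture of assignments. It cannot be raised because the other users might be copies of her.

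## 4 `EgalDraft` Policy and Its Variants

For $f$ with values in $[0,1]$, let $\operatorname{top}_r(f;A)$ be the sum of the $\min\{r,|A|\}$ largest values of $f$ on $A$. Then
$$\operatorname{top}_r(f;A)=\int_0^1\min\bigl\{r,\ |\{x\in A:f(x)>\theta\}|\bigr\}\,d\theta. \tag{1}$$

The learner $\mathrm{MOSS}(H,r,n)$ runs for $n$ rounds on a finite set $H$ of items. Put $\alpha=|H|/(rn)$. An item $x$ that it has taken $s$ times, with empirical mean $\hat\mu_{x,s}$, has index
$$I_x(0)=1,\qquad I_x(s)=\hat\mu_{x,s}+\sqrt{\tfrac4s\ln^+\tfrac1{s\alpha}}\quad(s\ge1).$$
When offered $V\subseteq H$, it takes the $\min\{r,|V|\}$ items of highest index. All ties in this paper are broken in a fixed order.

Our policies are built from the following procedure. A *seat* is the right to take one item per round on behalf of a user.

> **Algorithm 1: Shortlist draft**
>
> Input: items $\mathcal N$, $m$ seats, an integer reserve $\rho\ge0$, and $L>0$.
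>
> 1. Give the seats the labels $\rho+m,\dots,\rho+1$ in uniformly random order.
> 2. For each label $j$, draw a shortlist $H_j$ containing each item independently with probability $p_j=\min\{1,L/j\}$.
> 3. In round $b$, receive a set $O_b\subseteq\mathcal N$ of open items. For $j=\rho+m,\dots,\rho+1$, offer the seat labelled $j$ the items of $H_j\cap O_b$ not yet taken in this round. If the offer is nonempty, the seat's learner takes one item.

Lines 1 and 2 run once. Each learner sees only its shortlist, its offers and the rewards of the items it took. After all choices for a round are made, any user left short receives arbitrary unused items, called *fillers*. No learner sees filler rewards.

**`EgalDraft`.** Run Algorithm 1 for $T$ rounds with $\mathcal N=O_b=[K]$, one seat per user, $\rho=0$ and $L=\ln T$. The seat labelled $j$ uses $\mathrm{MOSS}(H_j,1,T)$.

The two variants divide time into $B=\lfloor T/g\rfloor$ blocks of $g$ steps, and assign uniformly at random in the remaining steps. Each arm has $g$ *tickets*, each good for one play per block. Fillers bring every user up to exactly $g$ tickets. By König's theorem, a bipartite multigraph of maximum degree $g$ splits into $g$ matchings, so these plays can be scheduled within the block. We extend $\mu_u$ to tickets, and to bundles of tickets of one arm, as the mean per play.

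**`EgalSplit`.** This variant spreads the late positions of the draft over all users. Given $\delta\in(0,1)$, set
$$\ell=\max\{0,\lfloor\log_2\sqrt{T/\kappa}\rfloor\},\quad g=2^\ell,\quad w_i=g/2^i,\quad L=\ln(7K^2T^2/\delta).$$
Halve each arm's tickets repeatedly. The parts of size $w_i$ are its *level-$i$ bundles*.

For each $i=1,\dots,\ell$, set up an independent draft on the level-$i$ bundles, with one seat per user and $\rho=U$. In each block the drafts play one round each, in increasing order of $i$. A bundle is open if none of its tickets was taken at an earlier level.

A level-$i$ seat takes the offered bundle of highest index. The index is $1$ if the seat has never taken that bundle. After it has done so $s$ times, the index is the mean of the $sw_i$ rewards plus $\sqrt{2L/(sw_i)}$.

**`EgalSwap`.** This variant is for $0<\eta\le1/9$ and sends only an $O(\eta)$ fraction of the tickets through the draft. Set $q=\lceil3\ln T\rceil$ and $g=\lfloor q/(3\eta)\rfloor$, so that
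$$4\le q\le4\ln T,\qquad g\ge3q,\qquad q/4\le\eta g\le q/3. \tag{2}$$
Deal disjoint hands $Y_1,\dots,Y_U$ of $g$ tickets each, uniformly at random and only once. Group the blocks into epochs $e=0,1,\dots$ of length $n_e=2^e$, cutting the last one short. Epoch $e$ runs as follows.

1. User $u$ fixes a *watch list* $W_u\subseteq Y_u$ of $3q$ tickets.
2. In each block she keeps $Y_u\setminus W_u$ and the $2q$ tickets chosen by a new copy of $\mathrm{MOSS}(W_u,2q,n_e)$. She returns the other $q$ tickets for that block.
3. A new draft runs with $q$ seats per user, $\rho=0$, $L=\ln T$ and learners $\mathrm{MOSS}(H_j,1,n_e)$. Its items are the undealt tickets and all tickets on watch lists. The open items are the undealt and returned tickets.

The first watch list is arbitrary. For $e\ge1$, call a ticket *well sampled* if it was kept in at least half the blocks of epoch $e-1$. Its *score* is the mean of its first $\lceil2^{e-2}\rceil$ rewards as a kept ticket in that epoch. Fewer than $2q$ tickets in a hand are not well sampled, since only $q$ are returned per block. The watch list contains all of these and is completed with the well-sampled tickets of lowest score.

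## 5 Main Results

The three upper bounds hold for every instance of Section 3.

**Theorem 1 (Problem-Independent Upper Bound).** *`EgalDraft` satisfies*
$$R_T\le34\sqrt{\frac{KT\ln T}{U}}+1 .$$

For $K\ge2U$ this is at most $49\sqrt{(K-U)T\ln T/U}+1$. Theorem 2 of Lim, Tan and Soh has leading constant $\sqrt{8544}>92$. In this range their bound is therefore achievable without any relation between the users' rewards.

`EgalDraft` draws its order once, so a user with a small label may do badly on a particular run. The next theorem protects every user on the realized run.

**Theorem 2 (Upper Bound on Realized Rewards).** *Let $\mathcal R=11\ln(T)\ln(7K^2T^2/\delta)\sqrt{KT/U}$. `EgalSplit` satisfies $R_T\le\mathcal R$. Moreover, with probability at least $1-\delta$,*
$$S_{u,T}\ge T\mu_{u,(U)}-\mathcal R\qquad\text{for all users } u .$$

The value $\mu_{u,(U)}$ is the most that a single assignment can guarantee to $u$ from her own means, even when all means are known.

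**Theorem 3 (Upper Bound with Few Spare Arms).** *If $U<K\le10U/9$, then `EgalSwap` satisfies*
$$R_T\le1550\,\ln(T)\sqrt{\frac{(K-U)T}{U}} .$$

If $\eta>1/9$ then $\kappa<10\eta$. Theorems 1 and 3 thus give regret $\tilde O(\sqrt{(K-U)T/U})$ for every $K>U$.

**Theorem 4 (Policy-Independent Lower Bound).** *Let $K>U$ and $T\ge K/U$. For every policy there is an instance with identical users and unit-variance Gaussian rewards on which*
$$R_T\ge\tfrac1{16}\min\{\eta,\sqrt\eta\}\sqrt T .$$

Whenever $K/U$ is bounded away from $1$, the minimax regret is therefore $\sqrt{KT/U}$ up to a factor $O(\sqrt{\ln T})$, for identical and for arbitrary preferences alike. The $1/U$ dependence suggested by the experiments of Lim, Tan and Soh cannot hold in the worst case, as also follows from Lattimore et al. (2018).

The share cannot be replaced by the max-min value of the whole instance. Suppose one user faces an arbitrary $K$-armed bandit and all others have mean $1$ on every arm. The max-min value is then her best mean, and the classical $\Omega(\sqrt{KT})$ lower bound applies for $T\ge K$.

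## 6 Regret Analysis

We generate rewards in advance, using an independent i.i.d. sequence for each seat and item. In `EgalSwap` we also use one for each kept ticket and epoch. This does not change the law of the interaction. Fillers have nonnegative means, so we may ignore them when bounding expected rewards from below.

### 6.1 Problem-Independent Upper Bound

The first lemma extends the standard MOSS analysis to changing offers.

**Lemma 1.** *Suppose the items have means $\mu$ and the offers $V_1,\dots,V_n\subseteq H$ are fixed in advance. The expected reward of $\mathrm{MOSS}(H,r,n)$ is at least*
$$\sum_{b=1}^n\operatorname{top}_r(\mu;V_b)-17\sqrt{rn|H|}.$$

In ordinary serial dictatorship, the $i$-th chooser gets at least her $i$-th best item. This fails with shortlists, since the first chooser typically misses about $m/L$ of her best items. However, the other seats have shortlists too. The chance that another seat removes an item she likes is at most the chance that she would be offered one in that position. What she loses in early positions is therefore recovered in later ones.

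**Lemma 2.** *In Algorithm 1, let the open sets be fixed in advance and the learners be arbitrary. Fix a seat, a round $b$ and $f:\mathcal N\to[0,1]$. Let $V_b$ be the offer to this seat, and let $O_b'$ be the open items that no learner takes. Then*
$$m\,\mathbb E[\operatorname{top}_1(f;V_b)]+\mathbb E[\operatorname{top}_\rho(f;O_b')]\ \ge\ \operatorname{top}_{m+\rho}(f;O_b)-me^{-L}.$$

The last seats have long shortlists, but a given seat is rarely among them. Averaging over its label gives the following bound.

**Lemma 3.** *Run Algorithm 1 for $n$ rounds with $\rho=0$, learners $\mathrm{MOSS}(H_j,1,n)$ and open sets fixed in advance. Each seat of user $u$ has expected reward at least*
$$\frac1m\sum_{b=1}^n\operatorname{top}_m(\mu_u;O_b)-34\sqrt{\frac{|\mathcal N|\,nL}{m}}-ne^{-L}.$$

*Proof of Theorem 1.* Apply Lemma 3 with $m=U$, $n=T$, $O_b=[K]$ and $L=\ln T$. The first term is $T\mu_{u,*}/U$. ∎

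### 6.2 Upper Bound on Realized Rewards

**Lemma 4.** *Under `EgalSplit`, the following hold together with probability at least $1-\delta/T$.*

1. *Every offer to a seat of any user $u$ contains a bundle of mean at least $\mu_{u,(U)}$.*
2. *For every level-$i$ seat, $w_i\sum_b(\text{best offered mean}-\text{taken mean})\le13L\sqrt{\kappa T}$.*
3. *Every user has $S_{u,T}\ge\sum_t\mu_{u,A_{u,t}}-\sqrt{2TL}$.*

*Proof of Theorem 2.* A user's seats account for $\sum_{i=1}^\ell w_i=g-1$ plays per block. The number of her other plays is
$$T-B(g-1)\le g-1+T/g\le3\sqrt{\kappa T}. \tag{3}$$
On the event of Lemma 4, every user therefore has
$$T\mu_{u,(U)}-S_{u,T}\le\bigl(13\ell L+3+\sqrt{2L}\bigr)\sqrt{\kappa T}.$$
This is at most $\mathcal R$, because $13\ell\le9.4\ln T$, $\ln T\ge1$ and $L\ge4$.

For the expected regret, fix a user $u$ and a block. Let $F_i$ be the tickets untaken after level $i$, and put
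$$\Phi_i=\operatorname{top}_{Uw_i}(\mu_u;F_i)/U .$$
Then $\Phi_0=g\mu_{u,*}/U$ and $\Phi_\ell\le1$. In the notation of the level-$i$ draft,
$$\Phi_{i-1}=\frac{w_i}{U}\operatorname{top}_{2U}(\mu_u;O_b),\qquad \Phi_i=\frac{w_i}{U}\operatorname{top}_U(\mu_u;O_b').$$
The open sets of that draft are determined by the earlier levels. Conditioning on those levels and applying Lemma 2 with $m=\rho=U$ gives
$$w_i\,\mathbb E[\text{best mean offered to }u\text{ at level }i]\ge\mathbb E[\Phi_{i-1}-\Phi_i]-w_ie^{-L}.$$
Summed over levels and blocks, the right side is at least $B(g\mu_{u,*}/U-1)-1$.

By Lemma 4, replacing best offered means by taken means loses at most $13\ell L\sqrt{\kappa T}+1$ in expectation. With (3), we obtain $R_{u,T}\le(13\ell L+5)\sqrt{\kappa T}\le\mathcal R$. ∎

### 6.3 Upper Bound with Few Spare Arms

Whichever tickets the others return, the best part of a user's hand and her portion of the open tickets add up to her share.

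**Lemma 5.** *Under `EgalSwap`, for every user $u$ and block $b$,*
$$\mathbb E[\operatorname{top}_{g-q}(\mu_u;Y_u)]+\frac1U\mathbb E[\operatorname{top}_{qU}(\mu_u;O_b)]\ge\frac{g\mu_{u,*}}U-\frac1T .$$

The cost of learning what to keep scales with $q$ instead of $g$.

**Lemma 6.** *The expected reward of user $u$ from kept tickets in epoch $e$ is at least*
$$n_e\,\mathbb E[\operatorname{top}_{g-q}(\mu_u;Y_u)]-50q\sqrt{2^e\ln T}.$$

*Proof of Theorem 3.* The hands and the rewards of kept tickets determine all watch lists and open sets. Conditionally on them, Lemma 3 applies to each draft. Here $m=qU$ and $|\mathcal N|=3qU+\eta gU\le10m/3$, so the error terms of each seat in epoch $e$ total at most $63\sqrt{2^e\ln T}+n_e/T$.

Add the $q$ seats of user $u$ and use Lemmas 5 and 6. Since $\sum_e2^{e/2}\le(2+\sqrt2)\sqrt B$, her regret over the $B$ blocks is at most
$$386\,q\sqrt{B\ln T}+(q+1)B/T .$$
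By (2), $q^2B\le4q\eta T\le16\eta T\ln T$, so the first term is at most $1544\ln(T)\sqrt{\eta T}$. The second term vanishes if $B=0$. Otherwise it is at most $1\le\sqrt{\eta T}$.

A uniformly random arm has mean at least $\mu_{u,*}/K$, so each remaining step costs at most $\eta$. These steps cost at most $\min\{\eta T,q/3\}\le2\ln(T)\sqrt{\eta T}$ in total. Adding the three terms proves the theorem. ∎

### 6.4 Policy-Independent Lower Bound

Set $r=\min\{U,K-U\}$, $d=\max\{2,\lfloor K/U\rfloor\}$ and $\Delta=\frac12\sqrt{d/T}\le\frac12$. Since $rd+U-r\le K$, we can choose $r$ disjoint groups of $d$ arms and $U-r$ further arms.

Give mean $\Delta$ to the further arms and to one arm in each group, chosen uniformly and independently. Call these $U$ arms *good*. All other arms have mean $0$. Let $M$ be the total number of plays of arms with mean $0$.

**Lemma 7.** *For every policy, $\mathbb E[M]\ge rT/8$, where the expectation includes the choice of instance.*

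*Proof of Theorem 4.* On each instance, $UR_T\ge\sum_uR_{u,T}=\Delta\,\mathbb E[M]$. By Lemma 7, some instance has $R_T\ge r\sqrt{dT}/(16U)$. If $K\ge2U$, then $r=U$ and $d\ge\eta$. Otherwise $r/U=\eta$. ∎

## 7 Discussion

We showed that egalitarian assignment can be learned at the identical-user rate, up to logarithms, with no assumption relating the users' preferences. The rate is optimal whenever $K/U$ is bounded away from $1$. Three questions remain open.

**Realized shares.** Theorem 2 attains the share in expectation and $\mu_{u,(U)}$ with high probability. We do not know whether the full share can be attained with high probability at the same rate.

**Few spare arms.** As $\eta\to0$, Theorems 3 and 4 differ by a factor $\eta^{-1/2}$, apart from logarithms. Heterogeneity could have a polynomial price only in this regime.

**The last logarithm.** The factor $\sqrt{\ln T}$ in Theorem 1 comes from the size of the shortlists. Ji et al. (2026) remove a similar factor for one learner by retaining an arm across epochs. Retained arms are no longer uniformly random, so Lemma 2 would need a replacement.

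## A Proofs of Upper Bounds

### Proof of Lemma 1

The claim is trivial unless $0<\alpha<1$. Let $D_x=\sup_{s\ge0}(\mu_x-I_x(s))_+$. Lemma 9.3 of Lattimore and Szepesvári (2020) states that, for independent $1$-subgaussian noise, $\alpha\in(0,1)$ and $y>0$,
$$\mathbb P\Bigl(\exists s\ge1:\ \hat\mu_{x,s}+\sqrt{\tfrac4s\ln^+\tfrac1{s\alpha}}\le\mu_x-y\Bigr)\le\frac{15\alpha}{y^2}.$$
Integrating $\min\{1,15\alpha/y^2\}$ gives $\mathbb E[D_x]\le2\sqrt{15\alpha}$.

Let $V_b^*$ consist of the best $\min\{r,|V_b|\}$ items of $V_b$. The chosen set has total index at least that of $V_b^*$, and each pair $(x,s)$ is chosen at most once. The total loss in means is therefore at most
$$\sum_b\sum_{x\in V_b^*}D_x+rn\sqrt\alpha+\sum_{x\in H}\sum_{s\ge0}\bigl(I_x(s)-\mu_x-\sqrt\alpha\bigr)_+ .$$
The sets $V_b^*$ are deterministic, so the first sum has expectation at most $2\sqrt{15}\,rn\sqrt\alpha$.

Fix $x$ in the last sum. The term $s=0$ is at most $1\le\alpha^{-1/2}$. The index bonuses sum to at most
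$$\int_0^{1/\alpha}\sqrt{\tfrac4s\ln\tfrac1{s\alpha}}\,ds=2\sqrt{2\pi/\alpha}.$$
The empirical means contribute
$$\sum_{s\ge1}\mathbb E\bigl(\hat\mu_{x,s}-\mu_x-\sqrt\alpha\bigr)_+\le\int_{\sqrt\alpha}^\infty\sum_{s\ge1}e^{-sy^2/2}\,dy\le\int_{\sqrt\alpha}^\infty\frac2{y^2}\,dy=\frac2{\sqrt\alpha}.$$
Finally, $rn\sqrt\alpha=|H|/\sqrt\alpha=\sqrt{rn|H|}$, and $2\sqrt{15}+1+1+2\sqrt{2\pi}+2<17$. ∎

### Proof of Lemma 2

Fix $\theta\in[0,1)$ and let $G=\{x\in O_b:f(x)>\theta\}$. Condition for now on the labelling. Let $N_j$ count the items of $G$ still untaken in round $b$ when label $j$ is about to move. Let $N_\rho$ count those left at the end, and let $h_j$ indicate that the offer to label $j$ meets $G$.

In every round, the items untaken before label $j$ moves are determined by the shortlists and reward sequences of the larger labels. They are thus independent of $H_j$. Writing $\phi_j(z)=1-(1-p_j)^z$, with $\phi_j(0)=0$, we have
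$$\mathbb P(h_j=1\mid N_j)=\phi_j(N_j),\qquad N_{j-1}\ge N_j-h_j .$$

We compare this process with a Markov chain in which every chance to take an item of $G$ is used. Set $Z_{\rho+m}=|G|$ and $Z_{j-1}=Z_j-\xi_j$, where $\xi_j$ is Bernoulli with parameter $\phi_j(Z_j)$. We claim that
$$\mathbb E[\psi(N_j)]\ge\mathbb E[\psi(Z_j)]\quad\text{for all nondecreasing }\psi\text{ and all }\rho\le j\le\rho+m. \tag{4}$$

Equality holds at $j=\rho+m$. Assume (4) at $j$, and define $\tilde\psi(0)=\psi(0)$ and
$$\tilde\psi(z)=\phi_j(z)\psi(z-1)+(1-\phi_j(z))\psi(z)\qquad(z\ge1).$$
Since $\tilde\psi(z)\le\psi(z)\le\tilde\psi(z+1)$, the function $\tilde\psi$ is nondecreasing. Hence
$$\mathbb E[\psi(N_{j-1})]\ge\mathbb E[\tilde\psi(N_j)]\ge\mathbb E[\tilde\psi(Z_j)]=\mathbb E[\psi(Z_{j-1})],$$
which proves (4).

Taking $\psi=\phi_j$ gives $\mathbb E[h_j]\ge\mathbb E[\xi_j]$ for every labelling. Our seat's label is uniform, and the chain does not depend on the labelling. Removing the conditioning, and also using (4) with $\psi(z)=\min\{\rho,z\}$, we get
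$$m\,\mathbb P(V_b\cap G\ne\emptyset)+\mathbb E[\min\{\rho,N_\rho\}]\ge\mathbb E\Bigl[\sum_j\xi_j+\min\{\rho,Z_\rho\}\Bigr]. \tag{5}$$

Checking the two values of $\xi_j$ shows that
$$\xi_j+\min\{j-1,Z_{j-1}\}=\min\{j,Z_j\}-\mathbb I\{\xi_j=0,\ Z_j\ge j\}.$$
The last event has probability at most $(1-p_j)^j\le e^{-L}$. Summing over $j$, the right side of (5) is at least $\min\{m+\rho,|G|\}-me^{-L}$. Integrating over $\theta$ and applying (1) completes the proof. ∎

### Proof of Lemma 3

A seat's offers do not depend on its own rewards. Condition on the labelling, the shortlists and the other seats' reward sequences, and apply Lemma 1. Since $\mathbb E|H_j|\le|\mathcal N|L/j$, Jensen's inequality bounds the expected learning loss by
$$\frac{17}m\sum_{j=1}^m\sqrt{\frac{n|\mathcal N|L}{j}}\le34\sqrt{\frac{|\mathcal N|\,nL}m}.$$
Lemma 2 with $\rho=0$ gives $\mathbb E[\operatorname{top}_1(\mu_u;V_b)]\ge\operatorname{top}_m(\mu_u;O_b)/m-e^{-L}$ in each round. Summing over rounds proves the lemma. ∎

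### Proof of Lemma 4

We use four events.

*Offers.* The top $U$ arms of user $u$ have $Ug$ tickets, and the levels before $i$ take at most $U(g-2w_i)$ tickets. The untaken tickets form whole level-$i$ bundles, so at least $2U$ bundles of these arms are open at level $i$. At least $j$ of them remain when label $j$ moves. They are independent of $H_j$, which misses them all with probability at most $e^{-L}$. There are $U\ell B\le K^2T$ offers.

*Shortlists.* A level-$i$ shortlist has binomial size with mean at most $\lambda=\kappa2^iL$. Its size exceeds $3\lambda$ with probability at most $e^{(e-1)\lambda-3\lambda}\le e^{-L}$. There are at most $K^2T$ shortlists.

*Estimates.* For a level-$i$ seat, a bundle and $1\le s\le B$, the mean of the first $sw_i$ rewards has error above $\sqrt{2L/(sw_i)}$ with probability at most $2e^{-L}$. There are at most $2UKgB\le2K^2T$ such triples.

*Noise.* A user's total noise is a martingale with $T$ conditionally $1$-subgaussian increments. It falls below $-\sqrt{2TL}$ with probability at most $e^{-L}$.

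The total failure probability is at most $7K^2Te^{-L}=\delta/T$. If nothing fails, claims 1 and 3 are immediate.

For claim 2, consider a level-$i$ seat with shortlist $H$, so that $w_i|H|\le3\kappa gL$. Every index is at least the true mean. A chosen bundle taken $s$ times before is therefore within $2\sqrt{2L/(sw_i)}$ of the best offered mean if $s\ge1$, and within $1$ if $s=0$. Summing and applying Cauchy–Schwarz bounds the loss by
$$w_i|H|+4\sqrt{2Lw_i|H|B}\le3\kappa gL+4\sqrt6\,L\sqrt{\kappa T}\le13L\sqrt{\kappa T}.$$
The last step uses $g\le\sqrt{T/\kappa}$, which holds whenever there is at least one level. ∎

### Proof of Lemma 5

Let $\Gamma$ be the $Ug$ tickets of the top $U$ arms of user $u$. Put $J_v=|Y_v\setminus\Gamma|$ and $J=\sum_v(J_v-q)_+$. We first show that, on every outcome,
$$\sum_{v=1}^U\operatorname{top}_{g-q}(\mu_u;Y_v)+\operatorname{top}_{qU}(\mu_u;O_b)\ge g\mu_{u,*}-J. \tag{6}$$

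Fix $\theta\in[0,1)$. Let $G$ be the tickets of $\Gamma$ whose mean for $u$ exceeds $\theta$, and put $c=\sum_v\min\{g-q,|Y_v\cap G|\}$. At most $c$ tickets of $G$ are kept, so at least $|G|-c$ are open. By (1), the integrand of the left side of (6) is at least
$$c+\min\{qU,|G|-c\}=\min\{c+qU,|G|\}.$$
For each $v$,
$$\min\{g-q,|Y_v\cap G|\}\ge g-q-(J_v-q)_+-|Y_v\cap(\Gamma\setminus G)| .$$
The hands are disjoint and $|\Gamma\setminus G|=Ug-|G|$, so summing gives $c+qU\ge|G|-J$. Since $\int_0^1|G|\,d\theta=g\mu_{u,*}$, this proves (6).

Any $k$ specified positions of a hand all hold tickets outside $\Gamma$ with probability at most $((K-U)/K)^k\le\eta^k$. Expanding $2^{J_v}$ over subsets of positions gives $\mathbb E[2^{J_v}]\le(1+\eta)^g\le e^{q/3}$. Hence
$$\mathbb E(J_v-q)_+\le2^{-q}e^{q/3}\le e^{-q/3}\le1/T .$$
All hands have the same distribution. Taking expectations in (6) and dividing by $U$ proves the lemma. ∎

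### Proof of Lemma 6

In epoch $0$ the loss is at most $q$, so let $e\ge1$. For each ticket of $Y_u$, consider the mean of the first $\lceil2^{e-2}\rceil$ entries of its kept-reward sequence for epoch $e-1$, whether or not they were all observed. Let $\varepsilon$ be the largest absolute error of these $g$ means. As $g\le T$, the subgaussian maximal inequality gives
$$\mathbb E[\varepsilon]\le\sqrt{2\ln(2g)/2^{e-2}}\le4\sqrt{2^{-e}\ln T}.$$

Let $Q$ be the $q$ worst tickets of $Y_u$, and let $F$ be the well-sampled tickets in $W_u$. Since $|F|\ge q$, we have $|F\setminus Q|\ge|Q\setminus W_u|$. Replace each ticket of $Q\setminus W_u$ by a distinct ticket of $F\setminus Q$.

Each replaced ticket is well sampled and has a score at least that of its replacement. Each replacement thus raises the mean by at most $2\varepsilon$. Returning the worst $q$ tickets of $W_u$, instead of those of $Y_u$, therefore costs at most $2q\varepsilon$ per block. Over the epoch, this is at most $8q\sqrt{2^e\ln T}$ in expectation.

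By Lemma 1, learning within $W_u$ costs at most $17\sqrt{2q\cdot n_e\cdot3q}\le42q\sqrt{2^e}$. Adding the two costs proves the lemma. ∎

## B Proof of Lower Bound

### Proof of Lemma 7

Order the plays by time and then by user. Among the first $T$ plays in group $i$, or all of them if there are fewer, let $N_{i,a}$ count the plays of arm $a$. Let $N_i$ be this count for the group's good arm.

If group $i$ receives at least $T$ plays, at least $T-N_i$ of them have mean $0$. Otherwise its good arm is idle for $T-N_i$ steps. There are $U$ good arms and $U$ plays per step, so the total idle time of good arms equals $M$. Therefore
$$2M\ge\sum_{i=1}^r(T-N_i). \tag{7}$$

Fix $i$ and the good arms of the other groups. Let $\mathbb P_a$ be the law when $a$ is the good arm of group $i$, and let $\mathbb P_0$ be the law when the whole group has mean $0$. Stop the record of plays and rewards at the $T$-th play in group $i$, or at the horizon.

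By the chain rule, the stopped laws satisfy $D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_a)=\Delta^2\,\mathbb E_0[N_{i,a}]/2$. The count $N_{i,a}\in[0,T]$ is a function of the stopped record, so Pinsker's inequality gives
$$\mathbb E_a[N_{i,a}]\le\mathbb E_0[N_{i,a}]+\frac{T\Delta}2\sqrt{\mathbb E_0[N_{i,a}]} .$$
Average over $a$, using $\sum_aN_{i,a}\le T$ and Jensen's inequality:
$$\mathbb E[N_i]\le\frac Td+\frac{T\Delta}2\sqrt{\frac Td}\le\frac{3T}4 .$$
Substituting into (7) gives $\mathbb E[M]\ge rT/8$. ∎
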